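# Horizon-Free and Resilient Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how well networked agents with different private costs can agree on a policy when some of their neighbors are Byzantine. Let $d$ be the number of state-action pairs, and let $D$ be the largest disagreement between two reliable agents about the value of a policy. We give an event-triggered algorithm whose value error and policy loss are asymptotically $O(D\log d)$ on every $(2F+1)$-robust directed network under $F$-local attacks. The factor multiplying $D$ does not depend on the discounting factor. The algorithm needs no knowledge of the topology, and it uses polynomial computation and messages of polynomial size. In contrast, resilient QD-learning can lose order $D/(1-\gamma)$ without any attack, which contradicts its published error bound. Our main tool is a Byzantine agreement procedure that, in any $d$-dimensional norm, returns a point within $O(\log d)$ diameters of every reliable input. We also prove that the logarithm is optimal among algorithms that communicate through polynomially many calls to scalar resilient consensus.**

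***Index Terms*—Byzantine agreement, event-triggered communication, multiagent systems, reinforcement learning, resilience.**

## I. Introduction

In cooperative multiagent reinforcement learning (MARL), agents observe one controlled process, receive private costs, and seek a policy that is good for their average cost. QD-learning [1] solves this problem by combining local Q-learning with consensus. When some agents are Byzantine, the exact average is out of reach [2], [3], and the achievable accuracy depends on how much the reliable agents disagree.

The way disagreement is measured matters. A bound based on one-step costs carries the effective horizon $1/(1-\gamma)$, and can be as large as the whole range of the value function. Yet agents with very different one-step costs may nearly agree on the value of every policy. This happens, for example, when they take turns paying for a recurring task.

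Xie, Mou, and Sundaram [2] therefore sought a bound in terms of *values*. They added a trimming filter and event-triggered communication to QD-learning. They stated that, on $(2F+1)$-robust networks, the error is at most the largest distance between two locally optimal Q-functions, with no horizon factor.

We show that this bound does not hold. The filter treats each state-action pair separately, so it can discard a different agent at each pair. The Bellman recursion then adds these errors over the horizon. This leaves two questions. i) Is a horizon-free guarantee possible on the same networks with polynomial resources? ii) Can it cover the performance of the learned policy without a separation condition on the Q-values? We answer both affirmatively, with disagreement measured over all policies.

### A. Statement of Contributions

The first contribution is a resilient agreement procedure for an arbitrary norm on $\mathbb R^d$ (Theorem 1). It needs only the network condition used for scalar consensus. Its outputs agree to any prescribed accuracy and lie within $O(\log d)$ diameters of every reliable input.

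The second contribution identifies two limitations. Resilient QD-learning can lose a full horizon factor (Proposition 2). Moreover, every algorithm built from polynomially many scalar consensus calls loses a factor $\Omega(\log d)$ on some MDPs, however it encodes and adapts its queries (Theorem 2).

The third contribution is the learning algorithm (Theorem 3). Its Q-values reach consensus, and its value error and policy loss are $O(D\log d)$. It communicates during $O(\log^2t)$ of the first $t$ time-steps.

### B. Comparison With Earlier Work

The closest work is [2]. The policy evaluation bound of [4] depends on the variation of one-step rewards and on the discounting factor. Lee and Panagou [5] obtain exact Q-values when only links are attacked and every agent is reliable, under a different network condition. Maity and Mitra [6] study communication-efficient robust Q-learning in a federated setting. To our knowledge, no earlier polynomial algorithm gives a horizon-free policy guarantee in the model of [2].

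Agreement inside the convex hull of the reliable cost tables would suffice, but it requires more than $(d+1)F$ agents even on a complete graph [7]. The relaxed validity conditions of [8]–[11] are studied on complete graphs. Coordinatewise filtering works on robust graphs [12], but it only confines the output to a box. That box can be $\sqrt d$ times wider than the inputs in the Euclidean norm, and order $1/(1-\gamma)$ times wider in the norm relevant here.

Several ingredients come from other areas.

- Our scalar routine combines trimming [12] with the amortized midpoint rule [13].
- The potential in Theorem 1 is a quadratic $K$-functional from interpolation theory [14]. Its doubling schedule resembles iterative localization in private optimization [15].
- A logarithmic loss in passing from a general norm to a Hilbert space also appears in Naor's average John theorem [16], which we do not use.
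- The lower bound follows the use of reverse hypercontractivity for many-party agreement in [17]. Its rapidly decaying input distribution is inspired by [18].

### C. Organization of Article

Section II gives the model. Sections III and IV develop agreement in Euclidean and arbitrary norms. Section V presents the limitations, and Section VI gives the learning algorithm and the main result. Section VII concludes. The remaining proofs are in the appendixes.

*Notation:* For a vector, $|\cdot|$ denotes a Euclidean norm. We write $(x)_+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute in the formal statements. As in [2], messages consist of real numbers. *Polynomial computation* means polynomially many arithmetic operations and linear or convex quadratic programs of polynomial size.

## II. Problem Formulation

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, unknown transition probabilities $P=[p^a_{ss'}]$, and discounting factor $\gamma\in(0,1)$. Let $d=|\mathcal S||\mathcal A|\ge2$. There are $N$ agents. All observe the state $\mathbf s_t$ and the action $\mathbf a_t$ of a global controller. Agent $n$ also observes a private random cost, whose table of means is $r_n\in\mathbb R^d$.

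The agents communicate synchronously over a directed graph $\mathcal G$, in which agent $n$ hears from its neighbor set $\mathcal N_n$. They are divided into a reliable set $\mathcal R$ and a Byzantine set $\mathcal B$. Byzantine agents are omniscient and may send different arbitrary messages to different agents. Reliable agents know $N$, $F$, and $\gamma$, but not $\mathcal G$ or $\mathcal B$.

*Assumption 1:* The set $\mathcal B$ is $F$-local, i.e., $|\mathcal N_n\cap\mathcal B|\le F$ for all $n\in\mathcal R$.

*Assumption 2:* The graph is $(2F+1)$-robust [12]. That is, of any two disjoint nonempty sets of agents, at least one contains an agent with $2F+1$ or more neighbors outside that set.

*Assumption 3:* Almost surely (a.s.), every state-action pair is visited infinitely often. Given the past and $(\mathbf s_t,\mathbf a_t)=(s,a)$, the next state has law $p^a_{s\cdot}$, and the cost of $n\in\mathcal R$ has mean $r_n(s,a)$ and uniformly bounded variance.

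These are the assumptions of [2], with a variance bound added for the law of large numbers.

For a cost table $x\in\mathbb R^d$ and a policy $\pi:\mathcal S\to\mathcal A$, let $\mathbf Q_\pi(x)$ and $\mathbf V_\pi(x)$ be the discounted action-value and state-value functions. Both are linear in $x$. Their entrywise minima over $\pi$ are the optimal functions $\mathbf Q^*(x)$ and $\mathbf V^*(x)$. The team objective is given by $\bar r=|\mathcal R|^{-1}\sum_{n\in\mathcal R}r_n$. The *loss* of $\pi$ is $\|\mathbf V_\pi(\bar r)-\mathbf V^*(\bar r)\|_\infty$.

*Definition 1 (Policy Norm and Value Disagreement):*
$$\|x\|_P=\max_\pi\|\mathbf Q_\pi(x)\|_\infty,\qquad D=\max_{n,l\in\mathcal R}\|r_n-r_l\|_P. \tag{1}$$

This is a norm because each map $\mathbf Q_\pi$ is invertible. The quantity used in [2] is $c=\max_{n,l\in\mathcal R}\|\mathbf Q^*(r_n)-\mathbf Q^*(r_l)\|_\infty$. We have
$$c\le D\le B:=\frac1{1-\gamma}\max_{n,l\in\mathcal R}\|r_n-r_l\|_\infty. \tag{2}$$
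Section V gives an example with $D\le1$ and $B=1/(1-\gamma)$.

*Definition 2 (Supported Policy):* Let $\mathbf Q^n_t=[Q^n_{s,a}(t)]$ be the table held by agent $n$ at time $t$. A policy $\pi$ is supported at time $t$ if, for each $s$, the action $\pi(s)$ minimizes $Q^n_{s,\cdot}(t)$ for some reliable agent $n$. That agent may depend on $s$.

The **problem of interest** is to make the tables $\mathbf Q^n_t$ reach consensus near $\mathbf Q^*(\bar r)$, with every supported policy having small loss. The controller can then follow any reliable agent at any state.

## III. Resilient Agreement in a Euclidean Norm

All communication will go through the following routine. Lemmas 1 and 2 are proved in Appendix A.

*Lemma 1 (Scalar Consensus):* Let Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. Suppose the reliable agents hold real numbers spanning an interval $I$. In $N\lceil\log_{4/3}(1/\eta)\rceil$ time-steps, sending two numbers per step, they can compute outputs that lie in $I$ and differ by at most $\eta$ times its length.

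We apply this routine to many linear projections of the inputs. For a standard normal variable $\xi$, let $h(t)=\mathbb E(|\xi|-t)_+$. Put $\alpha=1/(20\sqrt N)$, and define $\tau$ by $h(\tau)=2\alpha$. Since $h(1)>0.16$, we have $\tau\ge1$.

*Lemma 2:* There is a matrix $G$ with $m=O(N^3d)$ rows $g_i\in\mathbb R^d$ such that, for every unit vector $u$,
$$\frac1m\sum_i(|g_i^\top u|-\tau)_+\ge\alpha,\qquad \frac1m\sum_i(|g_i^\top u|-6\tau)_+\le\frac{2\alpha}N. \tag{3}$$
A Gaussian matrix with $O(N^3d/\delta^2)$ rows has this property with probability at least $1-\delta$.

One such matrix is fixed at design time, and the adversary may know it. Define
$$\nu(y)=\min_{t\ge0}\Big\{t+\frac{\tau}{\alpha m}\sum_i(|y_i|-t)_+\Big\},\qquad y\in\mathbb R^m.$$
This is the infimal convolution of $\|\cdot\|_\infty$ and $\frac\tau{\alpha m}\|\cdot\|_1$. It is therefore a norm, and $\|y\|_1/m\le\nu(y)\le\|y\|_\infty$.

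**Algorithm 1** Euclidean Agreement (agent $n$, input $x_n\in\mathbb R^d$)

1. Run scalar consensus on the $m$ entries of $Gx_n$ in parallel, obtaining $y^n\in\mathbb R^m$.
2. Output the minimizer $w_n$ of
$$\varphi_n(w)=\Big(\nu(Gw-y^n)^2+m^{-2}|Gw-y^n|^2\Big)^{1/2}.$$

*Proposition 1:* Let Assumptions 1 and 2 hold, let $\eta\in(0,1)$, and put $\Delta=\max_{n,l\in\mathcal R}|x_n-x_l|$. With $O(N\log(Nd/\eta))$ time-steps of scalar consensus, Algorithm 1 guarantees
$$|w_n-x_l|\le20\Delta,\qquad |w_n-w_l|\le\eta\Delta\qquad\forall n,l\in\mathcal R. \tag{4}$$

The proof is in Appendix B. By a change of basis, the result applies to any Euclidean norm known to all reliable agents.

## IV. Resilient Agreement in an Arbitrary Norm

Let $\|\cdot\|$ be a norm and $|\cdot|$ a Euclidean norm, both known to the reliable agents, with
$$|x|\le\|x\|\le\kappa|x|\qquad\forall x\in\mathbb R^d. \tag{5}$$
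By John's theorem, one can always choose $|\cdot|$ so that $\kappa\le\sqrt d$.

A single use of Algorithm 1 may lose a factor $\kappa$. Instead, each agent repeatedly splits its remaining error into a part that is small in $\|\cdot\|$ and a part that is small in $|\cdot|$. The agents agree on the second part and subtract it.

**Algorithm 2** Agreement in an Arbitrary Norm (agent $n$, input $x_n$, accuracy $\varepsilon\in(0,1]$)

1. Set $J=\lceil2\log_2\kappa\rceil$. Use $\eta=\varepsilon/(3200\kappa(J+1)^2)$ in every call to Algorithm 1.
2. Run Algorithm 1 on $x_n$, obtaining $w_n$. Set $z_n^0=x_n-w_n$.
3. For $j=0,\dots,J-1$:
   - compute $u_n^j=\arg\min_u\{\|z_n^j-u\|^2+2^j|u|^2\}$;
   - run Algorithm 1 on $u_n^j$, obtaining $w_n^j$;
   - set $z_n^{j+1}=z_n^j-w_n^j$.
4. Output $\hat x_n=x_n-z_n^J$.

### A. Stability of the Local Step

*Lemma 3:* Let $\varphi_1,\varphi_2:\mathbb R^d\to[0,\infty)$ satisfy $|\varphi_1-\varphi_2|\le\delta$ everywhere. Suppose both functions $\varphi_i^2-\beta|\cdot|^2$ are convex, where $\beta>0$. Then their minimizers $u_i$ and minimum values $a_i=\varphi_i(u_i)$ satisfy
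$$\beta|u_1-u_2|^2\le2\delta\min\{a_1,a_2\}+\delta^2.$$

*Proof:* Assume $a_1\ge a_2$. Strong convexity gives
$$a_2^2+\beta|u_1-u_2|^2\le a_1^2+\beta|u_1-u_2|^2\le\varphi_1(u_2)^2\le(a_2+\delta)^2.\qquad\square$$

### B. Analysis of Algorithm 2

*Theorem 1:* Let Assumptions 1 and 2 and (5) hold, and put $D_x=\max_{n,l\in\mathcal R}\|x_n-x_l\|$. For all $n,l\in\mathcal R$, Algorithm 2 guarantees
$$\|\hat x_n-x_l\|\le2300(J+1)D_x,\qquad\|\hat x_n-\hat x_l\|\le\varepsilon D_x. \tag{6}$$
It uses $m(J+1)$ scalar consensus instances and $O(N(J+1)\log(Nd\kappa/\varepsilon))$ time-steps. The agents need not know $D_x$.

*Proof:* Write $\hat x_n^j=x_n-z_n^j$ and
$$\Phi_j=\max_{n\in\mathcal R}\min_u\big(\|z_n^j-u\|^2+2^j|u|^2\big)^{1/2}.$$
We prove by induction on $j\le J$ that
$$\Phi_j\le1600(j+1)D_x,\qquad\|\hat x_n^j-\hat x_l^j\|\le\frac{j+1}{J+1}\,\varepsilon D_x. \tag{7}$$

The Euclidean diameter of the inputs is at most $D_x$. Taking $u=z_n^0$ and using (4) gives $\Phi_0\le20D_x$. Also, $\|\hat x_n^0-\hat x_l^0\|\le\kappa\eta D_x$. Thus (7) holds for $j=0$.

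Suppose it holds for some $j<J$. Then $\|z_n^j-z_l^j\|\le2D_x$, so the functions minimized in the definition of $\Phi_j$ differ pointwise by at most $2D_x$. Let $\Delta_j$ be the Euclidean diameter of the reliable points $u_n^j$. Lemma 3 gives
$$2^j\Delta_j^2\le4D_x\Phi_j+4D_x^2.$$
At level $j+1$, try $u=u_n^j-w_n^j$. Then $z_n^{j+1}-u=z_n^j-u_n^j$, and $|u|\le20\Delta_j$ by (4). Hence
$$\Phi_{j+1}^2\le\Phi_j^2+400\cdot2^{j+1}\Delta_j^2\le\Phi_j^2+3200(D_x\Phi_j+D_x^2)\le(\Phi_j+1600D_x)^2. \tag{8}$$
Since $|u_n^j|\le\Phi_j$, we also have $\Delta_j\le3200(J+1)D_x$. Therefore
$$\|w_n^j-w_l^j\|\le\kappa\eta\Delta_j\le\varepsilon D_x/(J+1),$$
which completes the induction.

Finally, $2^J\ge\kappa^2$, so for every $u$,
$$\|z_n^J\|\le\|z_n^J-u\|+\kappa|u|\le\sqrt2\big(\|z_n^J-u\|^2+2^J|u|^2\big)^{1/2}.$$
Thus $\|\hat x_n-x_l\|\le\sqrt2\,\Phi_J+D_x\le2300(J+1)D_x$. The resource bounds follow from the $J+1$ uses of Proposition 1. □

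*Remark 1:* Inequality (8) explains the logarithm. Each doubling of the penalty moves the potential toward the target norm, and it increases the error by an *additive* amount $O(D_x)$.

## V. Vulnerability of Consensus-Based Learning to Long Horizons

We first examine resilient QD-learning [2, Algorithm 3]. At the $k$th visit to $(s,a)$, with next state $s'$ and deterministic costs, its update is
$$Q^n_{s,a}\leftarrow Q^n_{s,a}-b\sum_{l\in\mathcal J}\big(Q^n_{s,a}-\tilde Q^l_{s,a}\big)+\zeta_k\Big(r_n(s,a)+\gamma\min_{a'}Q^n_{s',a'}-Q^n_{s,a}\Big). \tag{9}$$
Here $\tilde Q^l_{s,a}$ is the latest broadcast of agent $l$, and $|\tilde Q^l_{s,a}-Q^l_{s,a}|\le\psi(k)=o(\zeta_k)$. The set $\mathcal J$ consists of the neighbors that remain after agent $n$ discards the $F$ largest values above its own and the $F$ smallest below it, or all such values if there are fewer. The gains are positive, with $(N-1)b+\zeta_k\le1$, $\zeta_k\to0$, and $\sum_k\zeta_k=\infty$.

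Take five reliable agents on the complete graph, which is 3-robust, and set $F=1$. Index both agents and states by $\mathbb Z_5$. There are two actions:

- *stay* keeps the state and costs every agent $1/10$;
- *move* leads from $s$ to $s+1$, costs agent $s$ one unit, and costs the others nothing.

*Proposition 2:* In this example $c\le D\le1$. Nevertheless, under Assumption 3, update (9) makes every agent eventually choose *move* at every state. Both the limiting state-value error and the loss of this policy equal $1/(10(1-\gamma))$.

The proof is in Appendix C. For $\gamma>0.9$, the example contradicts the bound $c$ in [2, Theorem 1].

*Remark 2:* Learning alone and then voting fails on the same example. At $s\ne n$, agent $n$ prefers one free move followed by staying forever to staying forever. Its own optimal action there is therefore *move*, and *move* wins by four votes to one at every state.

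We next allow arbitrary encodings and unlimited local computation.

*Definition 3 (Scalar-Consensus Algorithm):* Each agent knows $P$, its own mean costs, its identity, and a shared random seed. In each *call*, every agent submits a real number computed from this information and the earlier answers. All agents then receive the same answer, which an adversary chooses between the smallest and largest submissions. The output is a policy determined by the seed and the answers.

All $N$ agents in this definition are reliable, and the attack is represented by the choice of answers. If the agents compute a common policy privately, $|\mathcal S|$ further calls reveal it.

*Theorem 2:* For every $q\ge1$, there are a constant $C_q$ and transition models with $d$ arbitrarily large, $N\le d\le N^2$, and $1/(1-\gamma)=\log_2N$, with the following property. For every scalar-consensus algorithm making at most $d^q$ calls, there are costs in $[0,1]$ and an adversary such that
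$$D\le C_q,\qquad\mathbb P\Big(\text{loss}\ge\tfrac14\log_2d\Big)\ge\tfrac12.$$

The proof is in Appendix D.

*Remark 3:* The limit on the number of calls is essential. With one call for each entry of each $\mathbf Q_\pi(r_n)$, the agents could choose the table that best fits all answers in the maximum norm. That table is within $2D$ of every $r_n$ in the policy norm, but this method takes $d|\mathcal A|^{|\mathcal S|}$ calls.

## VI. Horizon-Free Resilient Event-Triggered Q-Learning

Although (1) involves exponentially many policies, Algorithm 2 can be run efficiently in the policy norm.

*Lemma 4:* Given $P$ and $\gamma$, polynomial computation produces a Euclidean norm satisfying (5) for $\|\cdot\|_P$ with $\kappa=2d$. The local steps of Algorithms 1 and 2 are then convex quadratic programs of polynomial size.

The proof is in Appendix A. Accordingly, set
$$K=2300\big(1+\lceil2\log_2(2d)\rceil\big)=O(\log d).$$

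Let $k(t)$ be the smallest number of samples of any state-action pair collected before time $t$. This count and the empirical transition probabilities are the same for all reliable agents. They can therefore start each exchange simultaneously and use the same norm.

**Algorithm 3** Horizon-Free Resilient Event-Triggered Q-Learning (agent $n$)

Initialize $\mathbf Q^n_0=0$ and $k_{\rm last}=1/2$. At every time-step, update the transition counts and the sample means of the private costs. If no exchange is in progress and $k(t)\ge2k_{\rm last}$, perform the following exchange.

1. Set $k=k_{\rm last}=k(t)$. Store the current empirical transitions $\tilde P$ and mean costs $\tilde r_n$.
2. Run Algorithm 2 on $\tilde r_n$ in the norm $\|\cdot\|_{\tilde P}$ with $\varepsilon=1/k$, obtaining $\hat r_n$.
3. Replace $\mathbf Q^n$ by the optimal action-value function of the MDP $(\tilde P,\hat r_n)$.

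The following theorem is our main result.

*Theorem 3:* Under Assumptions 1–3, Algorithm 3 has the following properties a.s., for every behavior of the Byzantine agents.

1) For all $n,l\in\mathcal R$, $\|\mathbf Q^n_t-\mathbf Q^l_t\|_\infty\to0$.

2) For every $n\in\mathcal R$ and every convex combination $r$ of the reliable cost tables, including $\bar r$,
$$\limsup_{t\to\infty}\|\mathbf Q^n_t-\mathbf Q^*(r)\|_\infty\le KD, \tag{10}$$
$$\limsup_{t\to\infty}\ \max_{\pi\text{ supported at }t}\|\mathbf V_\pi(r)-\mathbf V^*(r)\|_\infty\le2KD. \tag{11}$$

3) If $Q^*_{s,a}(\bar r)-V^*_s(\bar r)>2KD$ for every suboptimal pair $(s,a)$, then eventually every supported policy is optimal for $\bar r$.

4) For $t\ge2$, each reliable agent transmits during $O(N\log d\,\log t\,\log(Ndt))$ of the first $t$ time-steps. Each message contains $O(N^3d)$ numbers, and each time-step requires polynomial computation.

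*Proof:* By Assumption 3, there are infinitely many exchanges, and $k\to\infty$ along them. Consider one exchange. Let $\tilde{\mathbf Q}_\pi$ and $\tilde{\mathbf V}_\pi$ denote evaluation under $\tilde P$, and put
$$e=\max_{l\in\mathcal R}\max_\pi\|\tilde{\mathbf Q}_\pi(\tilde r_l)-\mathbf Q_\pi(r_l)\|_\infty.$$
The martingale strong law, applied along the visits to each pair, gives $\tilde P\to P$ and $\tilde r_l\to r_l$ a.s. There are finitely many policies, so $e\to0$ a.s.

The reliable inputs have diameter $\tilde D\le D+2e$ in $\|\cdot\|_{\tilde P}$. By Theorem 1, Lemma 4, and linearity in the cost,
$$\|\tilde{\mathbf Q}_\pi(\hat r_n)-\mathbf Q_\pi(r)\|_\infty\le E:=K\tilde D+e\qquad\forall\pi. \tag{12}$$
Taking minima over $\pi$ gives $\|\mathbf Q^n-\mathbf Q^*(r)\|_\infty\le E$. This proves (10), and statement 3 follows. In the same way, the second inequality in (6) gives $\|\mathbf Q^n-\mathbf Q^l\|_\infty\le\tilde D/k$, which proves statement 1.

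Let $\pi$ be supported after this exchange, and fix $n\in\mathcal R$. At every state,
$$Q^n_{s,\pi(s)}\le\min_aQ^n_{s,a}+2\tilde D/k.$$
Summing this inequality along trajectories of the MDP $(\tilde P,\hat r_n)$ shows that $\tilde{\mathbf V}_\pi(\hat r_n)$ exceeds the optimal value of that MDP by at most $2\tilde D/(k(1-\gamma))$. Applying (12) to $\pi$ and to a policy optimal for $r$ yields
$$\|\mathbf V_\pi(r)-\mathbf V^*(r)\|_\infty\le2E+\frac{2\tilde D}{k(1-\gamma)}.$$
This proves (11).

At most $1+\log_2t$ exchanges start by time $t$. Each lasts $O(N\log d\,\log(Ndt))$ steps by Theorem 1. Together with Lemmas 2 and 4, this proves statement 4. □

*Remark 4 (Optimality):* With known $P$, Algorithm 2 followed by planning is a scalar-consensus algorithm with $O(N^3d\log d)$ calls and loss at most $2KD$. By Theorem 2, the best worst-case ratio of loss to $D$ in this class, with polynomially many calls, has order $\log d$. We do not know whether a polynomial algorithm outside this class can achieve a constant ratio on all robust networks.

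A positive constant ratio is unavoidable for any algorithm. Take five agents, $F=1$, one state, a free action, and a second action with costs $(1,1,0,-1,-1)$. The third agent cannot tell whether the first or the last agent is Byzantine while following the protocol. Each action has loss $D/8$ in one of these two cases.

*Remark 5 (One-Step Bound):* One more scalar step ensures that the error in (10) is at most $\min\{(K+1)D,2B\}$, with $B$ as in (2). Let $y_n$ result from entrywise scalar consensus on $\tilde r_n$. Agent $n$ minimizes
$$f_n(\lambda)=\|\tilde r_n-\lambda\hat r_n-(1-\lambda)y_n\|_{\tilde P}$$
over $[0,1]$. The agents then run scalar consensus on the minimizers and plan with the resulting mixture, using accuracy $1/k$ throughout. The functions $f_n$ are convex and differ by at most $D+o(1)$. Their minima are at most $\min\{KD,B\}+o(1)$. Hence all of them are at most $\min\{KD,B\}+D+o(1)$ on the interval spanned by the minimizers.

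*Remark 6 (Extensions):* Lemma 1 uses Assumptions 1 and 2 one step at a time. Theorem 3 therefore also holds for time-varying graphs that satisfy them at each step.

The agents may also submit their empirical optimal advantage tables in place of their costs. The value of $\pi$ under the table $Q^*_{s,a}(r_n)-V^*_s(r_n)$ is $\mathbf V_\pi(r_n)-\mathbf V^*(r_n)$. The same proof then gives (11) with $D$ replaced by the largest disagreement about the *suboptimality* of a policy. This quantity is zero when the costs differ only by potential-based shaping [19].

## VII. Conclusion

The network redundancy used for scalar resilient consensus also suffices to agree on a policy with loss $O(D\log d)$, using polynomial resources and infrequent communication. Entrywise filtering can instead lose a horizon factor, and no polynomial use of scalar consensus removes the logarithm. The underlying agreement theorem holds in every norm. Our constants and message lengths are large and have not been optimized. Reducing them, and deciding whether other protocols can avoid the logarithm, remain open.

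## Appendix A: Preliminary Lemmas

*Proof of Lemma 1:* The routine runs in phases of $N$ steps. At the start of a phase, each agent sets a lower and an upper value equal to its current value. At each step it sends both. It replaces its lower value by the $(F+1)$st smallest lower value received, if that exists and is smaller. It updates its upper value symmetrically. At the end of the phase, it takes the midpoint.

Let $[a,b]$ be the range of the reliable values at the start of a phase, and let $\theta=(a+b)/2$. Any $F+1$ received values include a reliable one, so all reliable lower and upper values remain in $[a,b]$.

Let $U$ be the set of reliable agents with lower value above $\theta$. Let $U'$ be the set with upper value below $\theta$. These sets are disjoint and never grow. If both are nonempty, one of them contains an agent with $2F+1$ neighbors outside it. At least $F+1$ of these neighbors are reliable, so this agent leaves the set in the next step.

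After $N$ steps, one of the sets is therefore empty. If $U$ is empty, all midpoints lie in $[a,(\theta+b)/2]$, and the other case is symmetric. Each phase thus multiplies the range by at most $3/4$. □

*Proof of Lemma 2:* For $t\ge1$,
$$e^{-5t^2}\le\mathbb P(t+1\le|\xi|\le t+2)\le h(t)\le e^{-t^2/2}.$$
Hence $h(6\tau)\le e^{-18\tau^2}\le h(\tau)^3=8\alpha^3\le\alpha/N$.

Let the $g_i$ be independent standard Gaussian vectors, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{|u|=1}\Big|\frac1m\sum_i\phi(g_i^\top u)-\mathbb E\phi(\xi)\Big|\le4\,\mathbb E\Big|\frac1m\sum_ig_i\Big|\le4\sqrt{d/m}.$$
Apply this to $(|\cdot|-\tau)_+$ and $(|\cdot|-6\tau)_+$. By Markov's inequality, both deviations are at most $\alpha/N$ with probability at least $1-160\sqrt{N^3d/m}$. On that event, (3) holds. □

*Proof of Lemma 4:* We use the barycentric spanner theorem of [21]. If a compact set $\Lambda$ spans $\mathbb R^d$, a deterministic polynomial algorithm with $O(d^2\log d)$ linear optimizations over $\Lambda$ finds $\lambda_1,\dots,\lambda_d\in\Lambda$ such that every element of $\Lambda$ is a combination of them with coefficients in $[-2,2]$.

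Take $\Lambda$ to be the set of functionals $x\mapsto[\mathbf Q_\pi(x)]_{s,a}$. Linear optimization over this set amounts to solving an MDP. Define $|x|^2=d^{-1}\sum_i\lambda_i(x)^2$. Then
$$|x|\le\|x\|_P\le2\sum_i|\lambda_i(x)|\le2d|x|.$$

The maximal value function of an MDP is the least supersolution of its Bellman equation [22]. Thus $\|x\|_P\le t$ if and only if, for each sign $\sigma=\pm1$, some $U^\sigma\in\mathbb R^{\mathcal S}$ satisfies
$$\sigma x(s,a)+\gamma\sum_{s'}p^a_{ss'}U^\sigma_{s'}\le U^\sigma_s\le t\qquad\forall s,a.$$
These are $O(d)$ linear constraints. The condition $\nu(y)\le t$ likewise has a linear description of size $O(m)$. Both local minimizations are therefore convex quadratic programs. □

## Appendix B: Proof of Proposition 1

For a unit vector $u$, the expression defining $\nu(Gu)$ is at least $\tau$ when $t\ge\tau$. By (3), it is also at least $\tau$ when $t<\tau$. Hence
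$$\nu(Gu)\ge\tau|u|\qquad\forall u. \tag{13}$$

Fix $n,l\in\mathcal R$. By Lemma 1,
$$|y_i^n-g_i^\top x_l|\le\max_{j\in\mathcal R}|g_i^\top(x_j-x_l)|.$$
Choose $t=6\tau\Delta$ in the definition of $\nu$, and bound the excess of the maximum by the sum of the excesses. The second inequality in (3) gives
$$\nu(y^n-Gx_l)\le6\tau\Delta+\frac\tau\alpha\,N\,\frac{2\alpha}N\,\Delta=8\tau\Delta.$$
Since $|y|/m\le\nu(y)$, it follows that $\varphi_n(w_n)\le\varphi_n(x_l)\le12\tau\Delta$. By (13) and the triangle inequality, $\tau|w_n-x_l|\le20\tau\Delta$.

For agreement, run Lemma 1 with accuracy $\eta'$. Taking $u$ parallel to $g_i$ in (3) shows that $|g_i|\le6\tau+m$. Consequently,
$$|\varphi_n-\varphi_l|\le\sqrt2\,\|y^n-y^l\|_\infty\le\delta:=\sqrt2(6\tau+m)\eta'\Delta.$$
The first inequality in (3) gives $|Gu|\ge\alpha\sqrt m\,|u|$. Lemma 3 therefore applies with $\beta=\alpha^2/m$, and
$$|w_n-w_l|^2\le\frac m{\alpha^2}\big(24\tau\Delta\delta+\delta^2\big).$$
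Since $\tau$, $1/\alpha$, and $m$ are polynomially bounded, the right side is at most $\eta^2\Delta^2$ for some $\eta'=\eta^2/\mathrm{poly}(N,d)$. □

## Appendix C: Proof of Proposition 2

Along any trajectory, moves out of two distinct states $n$ and $l$ alternate. The difference between the discounted costs of agents $n$ and $l$ is thus an alternating series with decreasing terms of size at most one. Hence $D\le1$. The average cost of *move* is $1/5$. Staying is therefore optimal, with value $1/(10(1-\gamma))$, and always moving has twice that value.

It remains to show that all *move* entries tend to zero, while all *stay* entries have limit inferior at least $1/10$.

If all entries have magnitude at most $Z$, then an updated entry has magnitude at most $(1-\zeta_k)Z+\zeta_k(1+\gamma Z)+\psi(k)$. Since $\psi(k)/\zeta_k$ is bounded, all entries remain bounded.

Let $m_0$ be the limit inferior of the smallest entry held by any agent. Along the visits to a fixed pair, $x_k=\min_nQ^n_{s,a}$ satisfies
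$$x_{k+1}\ge(1-\zeta_k)x_k+\zeta_k\big(\min_nr_n(s,a)+\gamma m_0-o(1)\big).$$
Thus $\liminf_kx_k\ge\min_nr_n(s,a)+\gamma m_0$. It follows that $m_0\ge\gamma m_0$, so $m_0\ge0$. This also proves the claim for *stay*.

Let $M_0$ be the limit superior of the largest *move* entry. Fix $s$ and $\epsilon>0$, and index by the visits to $(s,\text{move})$. For all $k$ beyond some $k_0$ and all $n$,
$$\gamma\min_{a'}Q^n_{s+1,a'}+\psi(k)/\zeta_k\le\gamma M_0+\epsilon.$$
Let $v_{k_0}$ bound all entries, put $e_{k_0}=0$, and define
$$v_{k+1}=(1-\zeta_k)v_k+\zeta_k(\gamma M_0+\epsilon),\qquad e_{k+1}=(1-b)e_k+\zeta_k.$$
We claim that the entry of each agent $n\ne s$ is at most $v_k$, and that the entry of agent $s$ is at most $v_k+e_k$.

Suppose this holds at visit $k$. For $n\ne s$, only the value received from agent $s$ can exceed $v_k+\psi(k)$, and in that case it is discarded. Agent $n$ has zero cost, so its new entry is at most $v_{k+1}$. Agent $s$ retains at least two values, each at most $v_k+\psi(k)$. Its new entry is at most $v_{k+1}+(1-b)e_k+\zeta_k$. This proves the claim.

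Since $e_k\to0$ and $v_k\to\gamma M_0+\epsilon$, we obtain $M_0\le\gamma M_0+\epsilon$ for every $\epsilon>0$. Thus $M_0\le0$. □

## Appendix D: Proof of Theorem 2

We give the agents noisy copies of a hidden table. With high probability, the adversary can answer every call with a number that does not depend on this table. The following reverse hypercontractive inequality is the key estimate.

*Lemma 5:* For each $p\ge1$, there is $\rho\in(0,1/4]$ with the following property. Let $T$ be a Markov operator on a finite set with stationary law $\mu$, such that $\|Tf-\mathbb Ef\|_2\le\rho\|f-\mathbb Ef\|_2$ for all $f\in L_2(\mu)$. Put $W=\sum_{\ell\ge1}2^{-\ell}T^\ell$. Then, for every integer $H\ge1$ and every positive function $f$ on the $H$-fold product space,
$$\mathbb E\big[(W^{\otimes H}f)^{-p}\big]\le\exp(-p\,\mathbb E\ln f). \tag{14}$$

*Proof:* First let $H=1$, and normalize $\mathbb E\ln f=0$. Define
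$$\sigma^2=\mathbb E\min\{(f-1)^2,1\},\qquad f_\ell=\min\{f,4^\ell\},\qquad g=\sum_{\ell\ge1}2^{-\ell}T^\ell f_\ell\le Wf.$$
The mean of $g$ is $M=\mathbb E\,\omega(f)$, where $\omega(x)=\sum_{\ell\ge1}2^{-\ell}\min\{x,4^\ell\}$. We have $\omega(x)=x$ on $(0,4]$, and $\omega'(x)\ge x^{-1/2}\ge1/x$ almost everywhere on $[1,\infty)$. Taylor's theorem on $(0,2]$ and monotonicity beyond $2$ give
$$\omega(x)-1-\ln x\ge\tfrac18\min\{(x-1)^2,1\}.$$
Thus $M\ge1+\sigma^2/8$. Also, $|f_\ell-1|\le4^\ell\min\{|f-1|,1\}$, so
$$v:=\operatorname{Var}g\le\Big(\sum_{\ell\ge1}(2\rho)^\ell\sigma\Big)^2\le16\rho^2\sigma^2.$$

For every $j\ge0$, we have $Wf\ge2^{-j}T^jWf\ge2^{-j}T^jg$. Chebyshev's inequality gives $\mathbb P(Wf<2^{-j-1})\le4\rho^{2j}v$. If $2^p\rho^2\le1/2$, then
$$\mathbb E\big[(Wf)^{-p};\,Wf<\tfrac12\big]\le\sum_{j\ge0}2^{(j+2)p}\,4\rho^{2j}v\le8\cdot4^pv.$$
Where $Wf\ge1/2$, we have $(Wf)^{-p}\le\max\{g,1/2\}^{-p}$. Moreover, at every point,
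$$\max\{g,\tfrac12\}^{-p}\le M^{-p}-pM^{-p-1}(g-M)+p(p+1)2^{p+1}(g-M)^2.$$
For $g\ge1/2$, this is Taylor's theorem. It extends to $g<1/2$ because the right side is decreasing in $g$ there. Taking expectations and using $M^{-p}\le1-\sigma^2/9$, we obtain
$$\mathbb E(Wf)^{-p}\le1-\frac{\sigma^2}9+16\big(p(p+1)2^{p+1}+8\cdot4^p\big)\rho^2\sigma^2.$$
This is at most one when $\rho$ is sufficiently small in terms of $p$.

For products, write $\Gamma f=\exp(\mathbb E\ln f)$, which is concave in $f$. Suppose the inequality holds for $W_1$ acting on $x$ and for $W_2$ acting on $y$. By Jensen's inequality,
$$\mathbb E_y(W_2W_1f)^{-p}\le(\Gamma_yW_1f)^{-p}\le(W_1\Gamma_yf)^{-p}.$$
Averaging over $x$ gives the bound $(\Gamma_x\Gamma_yf)^{-p}$. Induction on $H$ proves (14). □

*Construction:* Take $p=12q$ and the corresponding $\rho$. Put $u=\rho^2/4$ and $\theta=u/(1-u)\le1/2$. For a large integer $H$, let
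$$\mathcal S=\mathbb Z_H,\quad|\mathcal A|=N=2^H,\quad\gamma=1-\frac1H,\quad L=\Big\lfloor\frac H{2\log_2(1/\theta)}\Big\rfloor.$$
Every action leads from $s$ to $s+1$. Thus $N\le d=HN\le N^2$. All limits below are taken as $H\to\infty$ with $q$ fixed.

Consider the walk on $\{0,\dots,L\}$ that steps up with probability $u$ and down otherwise, staying in place if a step would leave the set. It is reversible, with stationary law $\mu_0(j)\propto\theta^j$. This law has mean at most one, and $\mu_0(L)\ge1/(2\sqrt N)$.

The successive differences of a nonconstant eigenfunction form an eigenvector, with the same eigenvalue, of the tridiagonal matrix with zero diagonal and off-diagonal entries $u$ and $1-u$. This matrix is similar to a symmetric one with off-diagonal entries $\sqrt{u(1-u)}$. All nontrivial eigenvalues therefore have modulus at most $2\sqrt u=\rho$. The same bound holds for the operator $T$ that advances $|\mathcal A|$ independent copies of the walk by one step. Hence Lemma 5 applies to $T$.

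Draw a hidden table $X(s,a)$ with independent entries of law $\mu_0$. Independently for each agent $n$ and state $s$, draw $\ell_{n,s}\ge1$ with $\mathbb P(\ell_{n,s}=\ell)=2^{-\ell}$. Obtain the row $Y_n(s,\cdot)$ by applying $\ell_{n,s}$ steps of $T$ to $X(s,\cdot)$. Set
$$r_n=1-Y_n/L.$$
Each $Y_n$ has the same law as $X$. Given $X$, the tables $Y_n$ are independent, with transition operator $W^{\otimes H}$.

*The disagreement is bounded:* Since $\mathbb E(3/2)^{\ell_{n,s}}=3$,
$$\mathbb P\Big(\max_n\sum_s\ell_{n,s}>10H\Big)\le2^H3^H(2/3)^{10H}\to0.$$
Each entry in row $s$ changes by at most $\ell_{n,s}$, and each state is visited once in every $H$ steps. Thus, with probability tending to one,
$$\|Y_n-X\|_P\le\frac{10H}{1-\gamma^H}\le16H\qquad\forall n. \tag{15}$$
For large $H$, this gives $D\le32H/L\le C_q:=128\log_2(1/\theta)$.

*The answers can be fixed in advance:* Let $E$ be a set of tables with probability at least $1/2$, and let $\delta=N^{-1/2}$. Apply (14) to $f=\delta+\mathbf 1_E$, for which $\mathbb E\ln f\ge\frac12\ln\delta$. Markov's inequality gives
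$$\mathbb P\big(W^{\otimes H}\mathbf 1_E(X)\le\delta\big)\le(2\delta)^p\delta^{-p/2}=2^pN^{-3q}.$$
Consequently,
$$\mathbb E\big(1-W^{\otimes H}\mathbf 1_E(X)\big)^{N/2}\le2^pN^{-3q}+e^{-\sqrt N/2}. \tag{16}$$

Fix the seed, and define *default answers* recursively. Given the earlier default answers, the next submission of agent $n$ is a fixed function of $Y_n$. Take a median of its unconditional distribution, and let the next default answer $b$ be a median of these $N$ medians.

At least $N/2$ agents each submit a number at least $b$ with probability at least $1/2$. By conditional independence and Hölder's inequality, the probability that none of them does so is at most the right side of (16). The same holds for submissions at most $b$.

There are at most $d^q\le N^{2q}$ calls. By a union bound, all default answers are admissible with probability tending to one. The adversary gives them for as long as they are admissible. When all of them are, the output is a policy $\pi_0$ that depends only on the seed.

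*The default policy has large loss:* With probability at least $1-He^{-\sqrt N/2}$, every row of $X$ contains the value $L$. Some policy then has discounted $X$-value $LH$.

From a fixed state, the discounted $X$-value of $\pi_0$ has expectation at most $H$. It is therefore at most $LH/4$ with probability at least $1-4/L$. By (15), replacing $X$ with the average of the $Y_n$ changes each of these two values by at most $16H$. On the intersection of these events,
$$\text{loss}(\pi_0)\ge\frac{LH-LH/4-32H}L\ge\frac H2\ge\frac14\log_2d$$
once $L\ge128$.

All the required events hold together with probability tending to one, uniformly in the seed. Averaging over the costs yields a fixed instance with $D\le C_q$ on which the loss bound holds with probability at least $1/2$. □
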